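\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathsf{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\bdH}{\bar d_{\mathrm H}}
\newcommand{\Fr}{\mathrm F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Finite-Volume Property Without Dithering:\\ Rigidity of One-Bit Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-bit matrix completion is usually regarded as ill-posed unless noise or a dither is added before quantization, because signs cannot detect positive rescalings of rows and columns. We prove that, for a random matrix of low rank $r\ge3$, this is the only obstruction. Suppose that the signs of $m\gtrsim r^5n\log n$ random entries are observed, where $n$ is the total number of rows and columns. Then \emph{every} rank-$r$ matrix with these signs equals the true one, up to rescaling, with relative Frobenius error $O(rn\log n/m)$. The competing matrix needs no entry bound, margin or incoherence, and the rate is optimal up to the logarithm. More generally, the Hamming distance between observed sign patterns is locally equivalent to the distance modulo rescaling, with absolute constants and additive distortion $O(rn\log n/m)$. Any fixed accuracy is reached from $O(rn\log^{10}n)$ signs. In rank two the rigidity fails, even when all entries are observed.
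\end{abstract}

\section{Introduction}
Matrix completion asks for a low-rank matrix to be reconstructed from a small random set of its entries \cite{CR}. When the entries are votes, test answers or comparator outputs, only their signs are recorded.

The theory of this one-bit problem starts from a negative example. Davenport, Plan, van den Berg and Wootters \cite{DPBW} observed that the signs of $uv^\top$ reveal nothing about the magnitudes of the coordinates of $u$ and $v$. They restored well-posedness by adding random noise before quantization.

Dithering is the engineered form of this remedy: each entry is compared with its own random threshold. It is available only when one controls the quantizer. This paper determines what the signs reveal when nothing is added.

\subsection{Related Works}
Likelihood methods for noisy signs are analyzed in \cite{DPBW,CZ}, and uniform dithering in \cite{CWNW}. Our starting point is the work of Eamaz, Yeganegi and Soltanalian \cite{EYS}, who seek guarantees that do not depend on the reconstruction algorithm. For uniform dithers and rank-$r$ matrices with bounded entries, they give an $\ell_1$ quasi-isometry with additive distortion of order $m^{-1/2}$. They also give a \emph{finite-volume property}: all such matrices that are consistent with the data lie within normalized Frobenius distance of order $m^{-1/4}$ of one another. Both results rest on averaging over the dither.

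In one-bit compressed sensing, a dither is not needed to recover a direction. Gaussian sign measurements embed the sphere in the Hamming cube \cite{PV,OR}, and consistent reconstruction has error of order $1/m$ up to logarithms \cite{JLBB}. There the measurement vectors are known. In matrix completion, each factor supplies the measurement vectors for the other, so both can be deformed together.

For ditherless signs, Srebro, Alon and Jaakkola \cite{SAJ} showed by counting that a consistent low-rank matrix predicts most unobserved \emph{signs}. Their bound does not control its values. Work on random geometric graphs recovers latent vectors from thresholded inner products or distances \cite{AD,LS,DDHM,FZ,MM}. It analyzes particular estimators, with errors of order $n^{-1/2}$ at best for dense graphs in fixed dimension. For a square matrix with all entries observed, our bound is $O(r\log n/n)$, and it covers all consistent solutions.

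The closest rigidity theorem that we know is due to Goaoc et al.\ \cite{GHJSV}: under regularity assumptions, planar measures with the same distribution of order types are projectively equivalent. It is an exact statement, with no rate. Related results are Uhlhorn's theorem on orthogonality-preserving maps in dimension at least three \cite{U}, and the consistency of ordinal embedding \cite{KL,AC}.

\subsection{Motivations}
The example of \cite{DPBW} reflects a symmetry: $X$ and $D_1XD_2$ have the same signs for all positive diagonal $D_1,D_2$. This is the analogue of the unknown norm in compressed sensing. Does a dither merely remove this symmetry, or is it also needed to make the set of consistent matrices small?

The question is global. Without a bound on the entries, the rank-$r$ matrices with prescribed signs form an unbounded nonconvex set, whose members may have arbitrarily small margins. An analysis near the true matrix cannot exclude distant solutions.

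\subsection{Contribution}
We prove a ditherless quasi-isometry modulo rescaling (Theorem~\ref{t:qi}) and extend it to nonuniform factors (Corollary~\ref{c:dens}). We then prove the finite-volume property at the rate $rn\log n/m$ (Theorem~\ref{t:fvp}), and show that rigidity begins at nearly $rn$ samples (Theorem~\ref{t:lin}). Proposition~\ref{p:low} gives lower bounds that match up to logarithms, and shows that rank two is an exception.

The global step combines Forster's normalization \cite{F} with the Hoffman--Lov\'asz eigenvalue bound \cite{L}, which is tight for the orthogonality graph of the sphere. The local step is an inequality of Korn type, iterated over scales as in elliptic regularity theory. Our results concern the set of all solutions, and we make no claim about the cost of finding one.

\subsection{Notation}
Matrices have size $n_1\times n_2$, and $n=n_1+n_2$. Rows are indexed by $i$ and columns by $j$, from disjoint index sets. The Euclidean norm is $|\cdot|$. The operator, Frobenius and entrywise norms of a matrix are $\|\cdot\|$, $\|\cdot\|_\Fr$ and $\|\cdot\|_{\ell_q}$. The sphere $S\subset\mathbb R^r$ carries its uniform probability measure.

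Averages over rows, columns and entries are $\Av_i$, $\Av_j$ and $\Av_{ij}$. For a family of vectors, $\|a\|_q^q=\Av_i|a_i|^q$, and $\|(a,b)\|_q^q=\|a\|_q^q+\|b\|_q^q$. For a set $I$ of rows or of columns, $|I|$ is the \emph{fraction} that it contains, while $\#$ denotes cardinality. A dyadic number is an integer power of two. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\section{Quasi-Isometry for Ditherless Matrix Completion}
This section sets up the model, collects the analytical tools, and states the embedding.

\subsection{Ditherless One-Bit Quantization}
Let $X=UV^\top$, where $U$ and $V$ have $r$ columns. The directions $u_i,v_j$ of their rows are independent and uniform on $S$, and the lengths are arbitrary and positive. Standard Gaussian factors are an example. Put
\[
x_{ij}=\ip{u_i}{v_j},\qquad X^\circ=[x_{ij}],\qquad s_{ij}=\sgn x_{ij},\qquad z^\circ=(u,v).
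\]
Independently of $X$, each entry belongs to $\Omega$ independently with probability $p$. We observe $s_{ij}$ for $(i,j)\in\Omega$. Write
\[
m=pn_1n_2,\qquad \eps=\frac{rn\log n}{m},\qquad \bar\eps=p\eps .
\]
Thus $\bar\eps$ is the value of $\eps$ at $p=1$. Unless stated otherwise, we assume, for a large absolute constant $C_*$, that
\begin{equation}\label{e:rank}
r\ge3,\qquad \min(n_1,n_2)\ge C_*r^6\log n .
\end{equation}
In particular $\bar\eps\le 2r^{-5}/C_*$.

\begin{definition}
An entry is a \emph{mismatch} of $Y$ if $s_{ij}Y_{ij}\le0$. Let $\dH(X,Y)$ be the number of mismatches in $\Omega$ divided by $m$, and let $\bdH(X,Y)$ be the fraction of mismatches among all entries. We call $Y$ \emph{consistent} if $\dH(X,Y)=0$.
\end{definition}

\begin{definition}
For $Y$ of rank at most $r$ and $q\in\{1,2\}$, let
\[
\dist_q(X,Y)=\inf\|(f,g)-z^\circ\|_q .
\]
The infimum is over factorizations $Y=FG^\top$ with $r$ columns, where $f_i,g_j$ are the rows of $F,G$ scaled to unit length. Zero rows stay zero.
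\end{definition}

This distance is unchanged by positive rescalings of the rows and columns of either matrix.

\subsection{Nearly Orthogonal Pairs}
Let $\Upsilon(u)$ list the values at $u$ of an orthonormal basis of the spherical harmonics of degree two. In the next two lemmas, every statement also holds with rows and columns exchanged.

\begin{lemma}\label{l:std}
With probability at least $1-n^{-5}$, the following hold.
\begin{enumerate}[label=(S\arabic*)]
\item All $Y$ of rank at most $r$ satisfy $\bdH\le2\dH+C\eps$ and $\dH\le2\bdH+C\eps$.
\item For every Boolean combination of four half-spaces, its measure and the fraction of the $u_i$ in it are each at most twice the other plus $C\bar\eps$. In particular, at most a tenth of any row or column has $|x_{ij}|<c/\sqrt r$.
\item $\|r\Av_iu_iu_i^\top-\Id\|\le C\sqrt{\bar\eps}$ and $\|\Av_i\Upsilon(u_i)\Upsilon(u_i)^\top-\Id\|\le C\sqrt{r\bar\eps}$.
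\item For polynomials of degree at most four with values in a Euclidean space, the $L^1$ and $L^2$ norms, on $S$ and on the sample $(u_i)$, are all equivalent up to absolute constants.
\end{enumerate}
\end{lemma}

If $f=u+a$ and $g=v+b$, then
\begin{equation}\label{e:exp}
\ip{f_i}{g_j}-x_{ij}=\ip{a_i}{v_j}+\ip{u_i}{b_j}+\ip{a_i}{b_j}.
\end{equation}
So (S2) and (S3) turn a bound on the factors into a bound on the entries:
\begin{equation}\label{e:mat}
\inf_{D_1,D_2}\|D_1YD_2-X^\circ\|_{\ell_q}\le C\big(\dist_q+\sqrt r\dist_q^2\big)\|X^\circ\|_{\ell_q}.
\end{equation}
Here and below, $D_1,D_2$ are positive diagonal matrices.

The entries of $X^\circ$ near zero will do the work of a dither. A \emph{scale} is a dyadic $\theta\in[C_0\eps,1/8]$, where $C_0$ is a large constant. The band $|x_{ij}|\le\theta/\sqrt r$ has probability $\pi_\theta\asymp\theta$. Define
\[
K_{ij}=\frac{\ind[(i,j)\in\Omega,\ |x_{ij}|\le\theta/\sqrt r]}{p\pi_\theta},\qquad
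\Av_\theta\Phi=\Av_{ij}K_{ij}\Phi_{ij},\qquad \zeta=\sqrt{\eps/\theta}.
\]
The \emph{mass} of a set $E$ of entries is $\Av_\theta\ind_E$. Put $\lambda=\zeta+\theta$ if $r\ge4$, and $\lambda=\zeta+\sqrt\theta$ if $r=3$.

\begin{lemma}\label{l:band}
With probability at least $1-n^{-5}$, the following hold at every scale. For each row $i$:
\begin{enumerate}[label=(B\arabic*),series=band]
\item $|\Av_jK_{ij}-1|\le C\zeta/\sqrt r$ and $|\Av_jK_{ij}s_{ij}v_j|\le C\lambda/\sqrt r$.
\item For all unit $a$ and all $L\ge1$,
\[
\Av_jK_{ij}\,r\ip a{v_j}^2\,\ind[r\ip a{v_j}^2>L^2]\le C(L^{-2}+\zeta^2).
\]
\item For all unit $a\perp u_i$,
\[
\Av_jK_{ij}\,\ind\big[|x_{ij}|\ge\theta/(2\sqrt r),\ s_{ij}\ip a{v_j}\le-c/\sqrt r\big]\ge c.
\]
\end{enumerate}
For all families of vectors $a_i,b_j$ and of numbers $\phi_i,\chi_j\ge0$:
\begin{enumerate}[label=(B\arabic*),resume=band]
\item $|\Av_\theta s_{ij}\ip{a_i}{b_j}|\le C\lambda r^{-1/2}\|a\|_2\|b\|_2$.
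\item For a fixed $\eta>0$, $\Av_\theta\phi_i\chi_j\le C_\eta\|\phi\|_1\|\chi\|_1+(\eta+C_\eta\zeta)r^{-1/2}\|\phi\|_2\|\chi\|_2$.
\item If $\lambda\le c$, $a_i\perp u_i$, $b_j\perp v_j$ and $\Av_ia_iu_i^\top=0$, then
\[
r\Av_\theta(\ip{a_i}{v_j}+\ip{u_i}{b_j})^2\ge c\|(a,b)\|_2^2 .
\]
\item If $p=1$ and $\Av_ia_i=0$, then, with $\hat a=\Av_i\Upsilon(u_i)\otimes a_i$ and $\hat b=\Av_j\Upsilon(v_j)\otimes b_j$,
\[
\Big|\Av_\theta\ip{a_i}{b_j}+\frac{\ip{\hat a}{\hat b}}{5(r-1)}\Big|\le\Big(\frac4{5(r-1)}+\frac{C\zeta}{\sqrt r}\Big)\|a\|_2\|b\|_2 .
\]
\end{enumerate}
In (B4) and (B7), the vectors may have any dimension.
\end{lemma}

Both lemmas are proved in Appendix~\ref{a:prob}. From now on we work on their events, for the given $p$ and for $p=1$, and with the three absolute values of $\eta$ used in the proofs.

\subsection{Quasi-Isometric Sign Embedding}
A \emph{configuration} $z=(f,g)$ assigns a point of $S$ to every row and column. We write $y_{ij}=\ip{f_i}{g_j}$, $e_i=|f_i-u_i|$, $e_j=|g_j-v_j|$ and $\beta=\dH(X,[y_{ij}])$. An invertible matrix $A$ acts by
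\[
A\cdot z=\big(Af_i/|Af_i|,\ A^{-\top}g_j/|A^{-\top}g_j|\big).
\]
This only rescales the rows and columns of $[y_{ij}]$. We call $z$ \emph{isotropic} if $\Av_if_if_i^\top=\Id/r$.

The first proposition excludes distant solutions. By (B4), a configuration with the correct signs has small $y_{ij}$ in a thin band, so it nearly preserves orthogonality. For an isotropic configuration, this forces near equality in an eigenvalue bound.

\begin{proposition}\label{p:glob}
Let $p=1$, let $\theta$ be a scale, and let $z$ be isotropic. Put $\gamma^2=r\Av_\theta y_{ij}^2+\sqrt r\,\zeta$. Then some orthogonal $O$ satisfies
\[
\|O\cdot z-z^\circ\|_2^2\le C(\gamma^2+\gamma/r+\beta).
\]
\end{proposition}

The second proposition improves a rough bound. Put $\Phi(t)=\min(t^2,t)$ and
\[
h_\sigma(z)=\Av_i\Phi(e_i/\sigma)+\Av_j\Phi(e_j/\sigma).
\]

\begin{proposition}\label{p:loc}
There are absolute constants $c_1,C_1$ with the following property. Let $\sigma\le1$ and $\theta$ be dyadic, with $C_1\eps\le\theta\le c_1\sigma$. If $(1+r\sigma^2)h_\sigma(z)\le c_1$, then some invertible $A$ satisfies
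\[
h_\sigma(A\cdot z)\le\tfrac1{16}h_\sigma(z)+C_1\big(\theta^2/\sigma^2+\beta/\theta\big).
\]
\end{proposition}

The proofs are in Appendices~\ref{a:glob} and~\ref{a:loc}. Together they give the embedding.

\begin{theorem}\label{t:qi}
Assume \eqref{e:rank}. With probability at least $1-n^{-3}$, every $Y$ of rank at most $r$ satisfies
\begin{align}
\dist_1(X,Y)&\le C\big(\dH(X,Y)+\eps\big)\quad\text{whenever }\dH(X,Y)+\eps\le cr^{-4},\label{e:low}\\
\dH(X,Y)&\le C\big(\dist_1(X,Y)+\sqrt r\dist_1(X,Y)^2+\eps\big).\label{e:up}
\end{align}
\end{theorem}

Thus the two distances are locally equivalent, with constants independent of the rank. Since $\dist_1\le4$, they are globally equivalent for fixed $r$.

The theorem also covers sign flips. Suppose that an adversary flips $\delta m$ observed signs, with $2\delta+\eps\le cr^{-4}$. Any matrix of rank at most $r$ that fits the corrupted data best has $\dH\le2\delta$, and hence $\dist_1\le C(\delta+\eps)$.

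Some assumption on $X$ is necessary, since all positive matrices have the same signs. Rotation invariance, however, can be dropped.

\begin{corollary}\label{c:dens}
Let $r\ge3$. Let the $u_i$ and the $v_j$ be independent samples from two densities on $S$ with values in $[1/\Lambda,\Lambda]$. There is $C'=C'(r,\Lambda)$ such that, for all $n_1,n_2,p$, with probability at least $1-C'n^{-3}$, every $Y$ of rank at most $r$ satisfies
\[
\dist_1(X,Y)/C'-\eps\le\dH(X,Y)\le C'\big(\dist_1(X,Y)+\eps\big).
\]
\end{corollary}

This includes Gaussian factors with arbitrary fixed means and nonsingular covariances. Theorem~\ref{t:qi} and Corollary~\ref{c:dens} are proved in Appendix~\ref{a:main}.

\section{Error Analysis of Consistent Reconstruction}
We now bound the Frobenius error of all consistent matrices, and then examine the sharpness of the bounds.

\subsection{Error Recovery Guarantee}
\begin{theorem}[Finite-volume property]\label{t:fvp}
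Assume \eqref{e:rank} and $m\ge Cr^5n\log n$. With probability at least $1-n^{-3}$, every consistent $Y$ of rank at most $r$ has $\dist_2(X,Y)\le C\eps$, and there are $D_1,D_2$ with
\[
\|D_1YD_2-X^\circ\|_\Fr\le C\,\frac{rn\log n}{m}\,\|X^\circ\|_\Fr .
\]
\end{theorem}

The proof is in Appendix~\ref{a:main}. For a fixed accuracy, the power of $r$ in the sample size can be reduced to one.

\begin{theorem}\label{t:lin}
Assume \eqref{e:rank}. For every $\delta>0$ there is $C_\delta$ such that the following holds when $m\ge C_\delta\,rn\log^{10}n$. With probability at least $1-n^{-3}$, every consistent $Y$ of rank at most $r$ admits $D_1,D_2$ with
\[
\|D_1YD_2-X^\circ\|_\Fr\le\delta\|X^\circ\|_\Fr .
\]
\end{theorem}

The proof is in Appendix~\ref{a:lin}.

\subsection{Limits of Ditherless Recovery}
\begin{proposition}\label{p:low}
(i) Assume \eqref{e:rank} and $m\ge rn$. Let $Y$ be any function of the data whose values are matrices of rank $r$. With probability at least $1-n^{-3}$, both $\dist_1(X,Y)$ and $\inf_{D_1,D_2}\|D_1YD_2-X^\circ\|_\Fr/\|X^\circ\|_\Fr$ are at least $c\,rn/m$.

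(ii) Let $r=2$ and $n_1\to\infty$. With probability tending to one, some $Y$ of rank two has the same sign as $X$ in every entry and satisfies $\dist_1(X,Y)\ge c$.
\end{proposition}

The proof is in Appendix~\ref{a:low}. In rank one, the full sign pattern equals $X^\circ$. So two is the only fixed rank in which signs fail to determine a large random matrix up to rescaling. We do not know whether the rate of Theorem~\ref{t:fvp} holds throughout the range of Theorem~\ref{t:lin}, and we have not optimized the exponent in \eqref{e:rank}.

\appendices
\section{Proof of Proposition~\ref{p:glob}}\label{a:glob}
We may assume that $\gamma\le c$. Put $\gamma'=\gamma+\sqrt{\gamma/r}$.

\emph{Step 1: $f_if_i^\top$ is nearly a quadratic function of $u_i$.}
Let $a_i=f_if_i^\top-\Id/r$ and $b_j=g_jg_j^\top-\Id/r$. Each has squared Frobenius norm $\nu=1-1/r$. Also $\Av_ia_i=0$ and $y_{ij}^2=1/r+\ip{a_i}{b_j}$. By (B1) and (B7),
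\[
\Av_\theta y_{ij}^2\ge\frac1r-\frac{\ip{\hat a}{\hat b}}{5(r-1)}-\frac4{5r}-\frac{C\zeta}{\sqrt r},
\qquad\text{so}\qquad \ip{\hat a}{\hat b}\ge\nu-C\gamma^2 .
\]
By (S3), $|\hat a|^2,|\hat b|^2\le\nu+C\gamma^2$. Hence also $|\hat b|^2\ge\nu-C\gamma^2$. Define
\[
P(w)=\Id/r+\Av_j\ip{\Upsilon(w)}{\Upsilon(v_j)}b_j\qquad(w\in S).
\]
This is the restriction of a homogeneous quadratic map into the symmetric matrices. It has trace one on $S$, and its sum over any orthonormal basis is $\Id$. Expanding the squares and using (S3) gives
\begin{equation}\label{e:quad}
\Av_i\|f_if_i^\top-P(u_i)\|_\Fr^2+\Av_j\|g_jg_j^\top-P(v_j)\|_\Fr^2\le C\gamma^2 .
\end{equation}
Let $\Xi=P^2-P$, so that $\tr\Xi=\|P\|_\Fr^2-1$ on $S$. Put $\delta(w)=\|\Xi(w)\|_\Fr+|\tr\Xi(w)|$. By \eqref{e:quad}, $\Av_i\delta(u_i)\le C\gamma$. Applying (S4) to the polynomial $(\Xi,\tr\Xi)$ gives $\|\delta\|_{L^2(S)}\le C\gamma$.

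\emph{Step 2: $P$ is nearly the square of a linear map.}
Let $(w,w')$ be a uniform orthonormal pair, and write
\[
P(sw+tw')=s^2A+stW+t^2B .
\]
Then $\E[B\mid w]=(\Id-A)/(r-1)$ and $\ip A{\Id-A}=-\tr\Xi(w)$. By the symmetry of the pair,
\[
\E\|AB\|_\Fr^2=\E\ip{A^2}{B^2}
=\frac{\E[\tr\Xi(w)-2\ip{\Xi(w)}A]}{r-1}+\E\ip{\Xi(w)}{\Xi(w')}\le C\gamma'^2 .
\]
Let $\delta_*$ be $\|AB\|_\Fr$ plus the maximum of $\delta$ on the great circle through $w,w'$. On that circle, $\Xi$ is a trigonometric polynomial of degree four, so the maximum is at most $C$ times the mean. Hence $\E\delta_*\le C\gamma'$.

Write $\approx$ for equality up to $C\delta_*$ in Euclidean or Frobenius norm. The coefficients of the quartic form $P^2-(s^2+t^2)P$ give
\[
A^2\approx A,\qquad AW+WA\approx W,\qquad W^2\approx A+B .
\]
Suppose first that $\delta_*\le c$. Then $A,B,W$ have bounded Frobenius norms. The matrix $A$ is within $C\delta_*$ of an orthogonal projection, which has rank one because $\|A\|_\Fr^2\approx1$. So $A\approx\phi\phi^\top$, where $\phi$ is a top unit eigenvector of $A$.

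Put $\psi=W\phi$. The second relation becomes $W\approx\phi\psi^\top+\psi\phi^\top$. Evaluating this quadratic form at $\phi$ gives $\ip\phi\psi\approx0$. The third relation now reads
\[
\phi\phi^\top+B\approx|\psi|^2\phi\phi^\top+\psi\psi^\top .
\]
Since $B\phi\approx0$, we get $|\psi|^2\approx1$ and $B\approx\psi\psi^\top$. Therefore
\begin{equation}\label{e:sq}
P(sw+tw')\approx(s\phi+t\psi)(s\phi+t\psi)^\top\qquad(s^2+t^2=1).
\end{equation}
This also holds if $\delta_*>c$, because both sides have norm at most $C(1+\delta_*)$.

Fix $w$ with $\E[\delta_*\mid w]\le C\gamma'$. Then $\phi$ is fixed and $W$ is linear in $w'$. So $M(sw+tw')=s\phi+tW\phi$ defines a linear map of $\mathbb R^r$. By \eqref{e:sq}, the polynomial $P(u)-(Mu)(Mu)^\top$ has $L^1(S)$ norm at most $C\gamma'$. For a unit vector $f$ and any $k$,
\[
\min_\pm|f\pm k|\le|f-k||f+k|\le\sqrt2\,\|ff^\top-kk^\top\|_\Fr .
\]
By (S4) and \eqref{e:quad}, there are therefore signs $\varsigma_i,\varsigma_j$ with
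\begin{equation}\label{e:signs}
\Av_i|\varsigma_if_i-Mu_i|^2+\Av_j|\varsigma_jg_j-Mv_j|^2\le C\gamma'^2 .
\end{equation}

\emph{Step 3: $M$ is nearly orthogonal.}
Let $\Sigma=\Av_iu_iu_i^\top$. By isotropy, the matrix with columns $\varsigma_if_i/\sqrt{n_1}$ has all singular values equal to $r^{-1/2}$. The vector of singular values is $1$-Lipschitz for the Frobenius norm. So \eqref{e:signs} gives $\|M\Sigma^{1/2}-O/\sqrt r\|_\Fr\le C\gamma'$ for some orthogonal $O$. By (S3), $\|M-O\|_\Fr\le C\sqrt r\gamma'$, and \eqref{e:signs} holds with $O$ in place of $M$. After rotating $z$, it holds with $M=\Id$.

\emph{Step 4: the signs are nearly constant.}
For every isotropic configuration, the identity $y_{ij}-x_{ij}=\ip{f_i}{g_j-v_j}+\ip{f_i-u_i}{v_j}$ gives
\begin{equation}\label{e:iso}
\Av_{ij}(y_{ij}-x_{ij})^2\le C\|z-z^\circ\|_2^2/r .
\end{equation}
Applied to $(\varsigma f,\varsigma g)$, this yields $\Av_{ij}(\varsigma_i\varsigma_jy_{ij}-x_{ij})^2\le C\gamma'^2/r$.

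Let $t_1,t_2$ be the fractions of rows and columns with $\varsigma=-1$. Replacing $z$ by $-z$ if needed, assume that $t_1+t_2\le1$. The entries with $\varsigma_i\varsigma_j=-1$ have fraction $t_1+t_2-2t_1t_2\ge(t_1+t_2)/2$. By (S2), those among them with $|x_{ij}|<c/\sqrt r$ have fraction at most $(t_1+t_2)/10$. Each remaining one is a mismatch or has $|\varsigma_i\varsigma_jy_{ij}-x_{ij}|\ge c/\sqrt r$. Hence $t_1+t_2\le C(\beta+\gamma'^2)$. Together with \eqref{e:signs}, this completes the proof.

\section{Proof of Proposition~\ref{p:loc}}\label{a:loc}
Write $h=h_\sigma(z)$. By taking $c_1$ small and $C_1$ large, we can make $\zeta$ and $\lambda$ smaller than any given constant. These two constants are chosen last. Call an index \emph{bad} if its error $e$ exceeds $\sigma$, and \emph{good} otherwise. Put
\[
T=\Av_i\frac{e_i}\sigma\ind[e_i>\sigma]+\Av_j\frac{e_j}\sigma\ind[e_j>\sigma].
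\]

\emph{Step 1: bad indices.} We show that, for any given $\eta>0$, the constants can be chosen so that
\begin{equation}\label{e:tail}
T\le\eta h+C\beta/\sigma .
\end{equation}
For dyadic $\rho\in[\sigma,1]$, let $I=\{i:\rho<e_i\le2\rho\}$ and $\psi=\Av_j\min(e_j/\rho,1)^2$. Let $\beta_I$ be the contribution of these rows to $\beta$. Work at the scale $c_0\rho\ge\theta$, where $c_0$ is a small dyadic constant, and put $t=c_0\rho/\sqrt r$.

For $i\in I$, write $f_i=u_i\cos\varphi+a\sin\varphi$, with unit $a\perp u_i$ and $0\le\varphi\le\pi$. The columns counted in (B3) satisfy $s_{ij}\ip{f_i}{v_j}\le-t/4$. Indeed, if $\cos\varphi\le-1/2$, this follows from $|x_{ij}|\ge t/2$. Otherwise $\sin\varphi\ge e_i/2>\rho/2$, and it follows because $c_0$ is small. These entries have total mass at least $c|I|$. Each is a mismatch or satisfies
\begin{equation}\label{e:fix}
|\ip{u_i}{g_j-v_j}|+2\rho e_j\ge|\ip{f_i}{g_j-v_j}|\ge t/4 .
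\end{equation}
The mismatches have mass at most $C\beta_I/\rho$.

For $L\ge1$, let $J=\{j:e_j>\frac{c_0}{16}\min(\rho/L,r^{-1/2})\}$. For $j\notin J$, \eqref{e:fix} gives $\sqrt r|\ip{u_i}{g_j-v_j}|\ge c_0\rho/8>Le_j$. By (B2) for columns, such entries have mass at most $C(L^{-2}+\zeta^2)\psi$. Markov's inequality gives both
\[
|J|\le CL^2r\psi\qquad\text{and}\qquad |J|\le C(L^2+r\sigma^2)h\le CL^2c_1 .
\]
Bounding the mass of $I\times J$ by (B5), with a parameter $\eta'$, we obtain
\[
c|I|\le C\beta_I/\rho+C(L^{-2}+\zeta^2)\psi+CC_{\eta'}L^2c_1|I|+CL(\eta'+C_{\eta'}\zeta)\sqrt{|I|\psi}.
\]
Choose $L$ large, then $\eta'$ small, and then $c_1$ and $\zeta$ small. This gives $|I|\le\eta\psi/8+C\beta_I/\rho$. Multiply by $2\rho/\sigma$ and sum over $\rho$, using
\[
\sum_{\rho\ge\sigma}\frac\rho\sigma\min(e/\rho,1)^2\le4\Phi(e/\sigma).
\]
Adding the same estimate for columns proves \eqref{e:tail}.

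\emph{Step 2: good indices.}
For good $i$, let $a_i=f_i/\ip{f_i}{u_i}-u_i$. Then $a_i\perp u_i$ and $|a_i|\le2e_i$. Put $a_i=0$ for bad $i$, and define $b_j$ in the same way. Let
\[
R=\|(a,b)\|_2,\qquad \ell_{ij}=\ip{a_i}{v_j}+\ip{u_i}{b_j},\qquad w_{ij}=|a_i|+|b_j|\le4\sigma .
\]
Then $R^2\le4\sigma^2h$ and $rR^2\le4c_1$. Work at the scale $\theta$. By (B1) and (B2), $r\Av_\theta\ell^2\le CR^2$.

Let $E$ consist of the mismatches and the entries with a bad index. Its mass is $\mu\le C(T+\beta/\theta)$. Outside $E$ we have $s_{ij}(x_{ij}+\ell_{ij}+\ip{a_i}{b_j})>0$. So, throughout the band,
\[
|\ell_{ij}|\le s_{ij}\ell_{ij}+2\theta/\sqrt r+2|a_i||b_j|+2|\ell_{ij}|\ind_E .
\]
Multiply by $\sqrt r\,w_{ij}$ and apply $\Av_\theta$. In the first term, use (B1) for $s_{ij}|a_i|\ip{a_i}{v_j}$ and (B4) for $s_{ij}\ip{a_i}{|b_j|v_j}$, and argue symmetrically for $\ip{u_i}{b_j}$. Use (B1) for the second term, (B5) for the third, and Cauchy--Schwarz for the fourth. The result is
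\[
\sqrt r\,\Av_\theta|\ell|w\le C\big(\lambda+\eta'+C_{\eta'}(\zeta+\sqrt rR)\big)R^2+C(\theta+\sigma\sqrt\mu)R .
\]
By (B2), $\sqrt r|\ell|\le Lw+\Delta$, where $\Av_\theta\Delta^2\le C(L^{-2}+\zeta^2)R^2$. Hence
\[
r\Av_\theta\ell^2\le L\sqrt r\,\Av_\theta|\ell|w+C(L^{-1}+\zeta)R^2 .
\]
Given $\eta$, choose $L$, then $\eta'$, and then $c_1$ and $C_1$. We obtain
\begin{equation}\label{e:bulk}
r\Av_\theta\ell^2\le\eta\sigma^2h+C_\eta\big(\theta^2+\sigma^2T+\sigma^2\beta/\theta\big).
\end{equation}

\emph{Step 3: change of basis.}
Let $\Pi_i,\Pi_j$ be the projections onto $u_i^\perp,v_j^\perp$. Choose a matrix $Z$ that minimizes $\Av_i|a_i-\Pi_iZu_i|^2$. Multiples of $\Id$ have no effect, so we may take $\tr Z=0$. For such $Z$,
\[
\E|Zu-\ip u{Zu}u|^2\ge\frac{\|Z\|_\Fr^2}r-\frac{2\|Z\|_\Fr^2}{r(r+2)}=\frac{\|Z\|_\Fr^2}{r+2}.
\]
So (S4) gives $\|Z\|_\Fr\le C\sqrt rR\le C\sqrt{c_1}$, and (S3) gives $\|(Zu,Z^\top v)\|_2\le CR$.

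Put $\tilde a_i=a_i-\Pi_iZu_i$ and $\tilde b_j=b_j+\Pi_jZ^\top v_j$. The normal equations say that $\Av_i\tilde a_iu_i^\top=0$. Moreover,
\[
\ip{\tilde a_i}{v_j}+\ip{u_i}{\tilde b_j}=\ell_{ij}+x_{ij}\big(\ip{u_i}{Zu_i}-\ip{v_j}{Zv_j}\big).
\]
Thus (B6) gives $\|(\tilde a,\tilde b)\|_2^2\le C(r\Av_\theta\ell^2+\theta^2)$.

Take $A=\Id-Z$. For good indices,
\begin{align*}
A(u_i+a_i)&=(1-\ip{u_i}{Zu_i})u_i+\tilde a_i-Za_i,\\
A^{-\top}(v_j+b_j)&=(1+\ip{v_j}{Zv_j})v_j+\tilde b_j+O\big(\|Z\|(|b_j|+|Z^\top v_j|)\big).
\end{align*}
The new error of a bad row is at most $C(e_i+|Zu_i|)$, and similarly for a bad column. Use $\Phi(t)\le t^2$ on good indices and $\Phi(t)\le t$ on bad ones. This gives
\[
h_\sigma(A\cdot z)\le C\sigma^{-2}(r\Av_\theta\ell^2+\theta^2)+Cc_1h+CT+C\sqrt{Th}.
\]
Apply \eqref{e:bulk} with a small absolute $\eta$, and then \eqref{e:tail} with a still smaller one. This completes the proof.

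\section{Proofs of Theorems~\ref{t:qi} and~\ref{t:fvp} and Corollary~\ref{c:dens}}\label{a:main}
Forster's theorem \cite{F} concerns a family of at least $r$ vectors in $\mathbb R^r$, any $r$ of which are linearly independent. It states that, after a suitable invertible linear map and scaling to unit length, their second-moment matrix is $\Id/r$. The following lemma removes the independence assumption.

\begin{lemma}\label{l:norm}
Let $Y$ have rank at most $r$, and let $\rho^2+\bdH(X,Y)\le c$. Suppose that every isotropic configuration whose mismatches are among those of $Y$ can be moved by an orthogonal map to within $\rho$ of $z^\circ$ in $\|\cdot\|_2$. Then there are an isotropic $z$ with $\|z-z^\circ\|_2\le\rho$, and sets $I,J$ with $|I^c|+|J^c|\le C(\rho^2+\bdH)$, such that $Y$ is a positive row and column rescaling of $[y_{ij}]$ on $I\times J$.
\end{lemma}
\begin{IEEEproof}
Perturb the factors of $Y$ into general position, to get matrices $Y^{(k)}\to Y$ with no new mismatches. By Forster's theorem and the hypothesis, $Y^{(k)}_{ij}=\alpha_i^{(k)}\alpha_j^{(k)}y^{(k)}_{ij}$, with positive scalings and isotropic $z^{(k)}$ within $\rho$ of $z^\circ$. Pass to a subsequence with $z^{(k)}\to z$.

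Join $i$ to $j$ if $Y_{ij}y_{ij}\ne0$. Let $I$ and $J$ contain the indices joined to more than three quarters of the other side. By \eqref{e:iso}, the unjoined pairs with $|x_{ij}|\ge c/\sqrt r$ have fraction at most $\bdH+C\rho^2$. So (S2) gives the bound on $|I^c|+|J^c|$.

Any two rows of $I$ have a common neighbor in $J$, and every column of $J$ has a neighbor in $I$. Thus the graph on $I\cup J$ is connected. Along each edge, $\alpha_i^{(k)}\alpha_j^{(k)}$ has a positive finite limit. After one row scaling is normalized to one, all scalings on $I\cup J$ therefore have positive finite limits.
\end{IEEEproof}

\emph{A starting configuration.}
Suppose that $\dH+\eps\le cr^{-4}$. Then $\bdH\le Ccr^{-4}$ by (S1). Work with $p=1$. For an isotropic configuration as in Lemma~\ref{l:norm}, the bound $|y_{ij}|\le1$ and (B4) give
\[
\Av_\theta y^2\le\Av_\theta|y|\le\Av_\theta sy+C\bdH/\theta\le C\lambda/\sqrt r+C\bdH/\theta .
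\]
Take $\theta$ to be a small constant times $r^{-3/2}$. Then take $c$ small and $C_*$ large. In Proposition~\ref{p:glob}, this makes $r\gamma^2$ as small as we wish. So Lemma~\ref{l:norm} applies with $r\rho^2$ as small as we wish.

By (S3), the resulting vectors $(f_i)_{i\in I}$ and $(g_j)_{j\in J}$ both span $\mathbb R^r$. Hence the block $I\times J$ of $Y$ has rank $r$, and its factorization extends to one of $Y$. Zero factor rows occur only in rows or columns made entirely of mismatches. Replace them by arbitrary unit vectors; undoing this later costs at most $2\bdH$ in $\|\cdot\|_1$. We obtain a configuration whose mismatches are among those of $Y$, with
\begin{equation}\label{e:start}
\|z-z^\circ\|_2^2\le c_1/(8r).
\end{equation}

\emph{Proof of \eqref{e:low}.}
Continue with $p=1$. For the dyadic $\sigma\in(\frac12r^{-1/2},r^{-1/2}]$, \eqref{e:start} gives $h_\sigma\le c_1/2$. Apply Proposition~\ref{p:loc} with $\theta=c_2\sigma$, where $c_2$ is a small dyadic constant. If $\sigma\ge C_2(\bdH+\bar\eps)$ for a large constant $C_2$, the new configuration has $h_\sigma\le c_1/8$. Hence it has $h_{\sigma/2}\le4h_\sigma\le c_1/2$, and we can repeat with $\sigma/2$.

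When $\sigma$ first falls below $C_2(\bdH+\bar\eps)$, we have $\|z-z^\circ\|_1\le\sigma(2+h_\sigma)\le3\sigma$. Each step only changes the basis of the factorization. Now (S1) gives \eqref{e:low}.

\emph{Proof of Theorem~\ref{t:fvp}.}
By (B1), every row and column is observed, so a consistent $Y$ has no zero factor rows. Start from \eqref{e:start}. Apply Proposition~\ref{p:loc} with the given $p$, with $\sigma=1$, $\beta=0$, and dyadic $\theta\in[C_1\eps,2C_1\eps)$. Each application replaces $h_1$ by at most $h_1/16+C\eps^2$, which preserves the hypothesis $(1+r)h_1\le c_1$. After finitely many steps, $\|z-z^\circ\|_2^2\le2h_1\le C\eps^2$. Finally, apply \eqref{e:mat}.

\emph{Proof of \eqref{e:up}.}
By (S1), it suffices to take $p=1$. Fix a normalized factorization and put $\rho=\|(f,g)-z^\circ\|_1$. By \eqref{e:exp}, at a mismatch $|x_{ij}|$ is at most one of
\[
3|\ip{a_i}{v_j}|,\qquad 3|\ip{u_i}{b_j}|,\qquad 3e_ie_j .
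\]
For fixed $i$, the first case puts $v_j$ in the wedge $\ip{u_i-3a_i}v\ip{u_i+3a_i}v\le0$, which has measure at most $Ce_i$. The third case with $e_j\le r^{-1/2}$ puts $v_j$ in a slab of measure at most $Ce_i$. By (S2), these cases and their transposes contribute $C(\rho+\bar\eps)$.

It remains to treat the third case when both errors exceed $r^{-1/2}$. Let $I_\sigma=\{i:\sigma<e_i\le2\sigma\}$ for dyadic $\sigma$, and define $J_{\sigma'}$ likewise. Use (B5) with $\eta=1$ at a scale $\theta\asymp\sqrt r\sigma\sigma'$, or the trivial bound if this exceeds $1/8$. The block $I_\sigma\times J_{\sigma'}$ contributes at most
\[
C\sigma\sigma'\Big(\sqrt r\,|I_\sigma||J_{\sigma'}|+\sqrt{|I_\sigma||J_{\sigma'}|}\Big).
\]
Since $\sum\sigma|I_\sigma|\le\rho$ and $\sum\sigma\sqrt{|I_\sigma|}\le\sqrt{2\rho}$, the total is at most $C(\sqrt r\rho^2+\rho)$.

\emph{Proof of Corollary~\ref{c:dens}.}
Here constants may depend on $r$ and $\Lambda$. Statement (S1) and the first part of (S2) hold for any distributions. We may assume that $\eps$ is small, since otherwise the claim follows from (S1). A mismatch has $|x_{ij}|\le e_i+e_j$, so (S2) for slabs gives the upper bound.

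For the lower bound, assume also that $\dH$ is small. Each density is a mixture that gives weight $1/\Lambda$ to the uniform law. Call the indices drawn from this component \emph{anchors}. With high probability, they form a fraction at least $1/(2\Lambda)$ of each side. Apply Theorem~\ref{t:qi} with $p=1$ to the anchor block. It gives a factorization of that block with average error $C(\bdH+\eps)$. The block then has rank $r$, so the factorization extends to $Y$.

Consider any row with $f_i\neq0$. The wedge $\ip{u_i}v\ip{f_i+u_i/2}v\le0$ has measure at least $ce_i$. By (S2), it contains a fraction at least $ce_i-C\eps$ of the anchor columns. For these columns, $s_{ij}\ip{f_i}{v_j}\le-|x_{ij}|/2$. So the entry is a mismatch or has $|x_{ij}|\le2e_j$. By (S2) for slabs, entries of the second kind in anchor columns have fraction at most $C(\bdH+\eps)$. Rows with $f_i=0$ consist of mismatches. Averaging gives $\Av_ie_i\le C(\bdH+\eps)$. Columns are treated in the same way, and (S1) completes the proof.

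\section{Proof of Theorem~\ref{t:lin}}\label{a:lin}
If $r\le\log^2n$, Theorem~\ref{t:fvp} applies. So assume that $r>\log^2n$ and, by transposing, that $n_2\ge n_1$. Let $z$ be any consistent isotropic configuration. We improve the wasteful bound $y^2\le|y|$ by showing that large $y_{ij}$ are rare.

We use the following consequence of Chernoff's inequality. For a family of at most $e^H$ sets of entries, chosen independently of $\Omega$, with $H\ge\log n$, all members $E$ satisfy
\begin{equation}\label{e:samp}
\#(E\cap\Omega)\le2p\,\#E+CH,\qquad p\,\#E\le2\,\#(E\cap\Omega)+CH,
\end{equation}
with probability at least $1-n^{-10}$.

Fix a dyadic $\alpha\in[1/n,1]$. The Johnson--Lindenstrauss lemma maps any $n$ unit vectors into dimension $C\alpha^{-2}\log n$, while changing inner products by at most $\alpha/2$. Round the images to a net. This gives a deterministic family of at most $e^H$ matrices, with $H=Cn\alpha^{-2}\log^2n$, such that every $[y_{ij}]$ is entrywise within $\alpha$ of a member $N$. This device comes from margin-based learning \cite{AV}. Put $E(N)=\{|N_{ij}|>2\alpha\}$. Then
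\[
\{|y|>3\alpha\}\subset E(N)\subset\{|y|>\alpha\},
\]
and $N$ has the correct signs on $E(N)\cap\Omega$.

Let $k=\lfloor cr/\log n\rfloor$. With probability $1-e^{-cr}$, any $k$ of the $u_i$ have a Gram matrix with spectrum in $[1/2,3/2]$; this is the restricted isometry property \cite{V}. Comparing Gaussian densities then shows that $v_j$ has prescribed signs against $l\le k$ given rows with probability at most $2^{-l}3^{l/2}$.

Let $d_j$ be the number of entries of $E(N)\cap\Omega$ in column $j$. Condition on $u$ and $\Omega$, and take a union bound over $N$. With probability $1-e^{-H}$, every $N$ with the correct signs on $E(N)\cap\Omega$ satisfies $\sum_j\min(d_j,k)\le CH$. In particular, at most $CH/k$ columns have $d_j>k$.

By isotropy, each column of $E(N)$ has at most $n_1/(r\alpha^2)$ entries. Apply \eqref{e:samp} to the restrictions of the sets $E(N)$ to arbitrary sets of columns. This gives
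\[
\frac{\#\{(i,j)\in\Omega:|y_{ij}|>3\alpha\}}m\le\frac{CH}m\Big(1+\frac{pn_1}{kr\alpha^2}\Big)\le\frac{Cn\log^2n}{m\alpha^2}+\frac{C\log^3n}{r^2\alpha^4}.
\]
Split the entries at $|y|=L/\sqrt r$, and sum the last bound over dyadic $\alpha\ge L/(6\sqrt r)$. For the smaller entries, consistency and (B4) give $\Av_\theta|y|\le C\lambda/\sqrt r$. Therefore
\begin{equation}\label{e:spike}
r\Av_\theta y^2\le CL\lambda+C\theta^{-1}\big(\eps\log^2n+L^{-2}\log^3n\big).
\end{equation}

Let $\bar\Av_\theta$ be the band average at $p=1$. Apply the second part of \eqref{e:samp} to the intersections of the sets $E(N)$ with the band, and sum over all $\alpha$. This yields
\[
r\bar\Av_\theta y^2\le Cr\Av_\theta y^2+C\theta^{-1}\eps\log^2n .
\]
Given a small $\eta>0$, take $L=\eta^{-2}\log^3n$ and $\theta\asymp\eta/L$. If $\eps\le\eta^9\log^{-9}n$, then \eqref{e:spike} gives $r\bar\Av_\theta y^2\le C\eta$. Also
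\[
n_1\ge\max(r^6\log n,\ \eta^{-9}r\log^{10}n),
\]
so $\sqrt{r\bar\eps/\theta}\le C\sqrt\eta$. Finally, $\bdH\le C\eps$ by (S1).

Proposition~\ref{p:glob} now verifies the hypothesis of Lemma~\ref{l:norm}, with $\rho\to0$ as $\eta\to0$. Use the scalings of that lemma on $I\cup J$, and let the other scalings tend to zero. By \eqref{e:iso} and (S3), the squared relative error is at most $C(\rho^2+\bdH)$. This is less than $\delta^2$ for small $\eta$.

\section{Proof of Proposition~\ref{p:low}}\label{a:low}
(i) By symmetry, let $n_1\ge n_2$. Condition on $v$ and on $\Omega$, with $\#\Omega\le2m$. A row with $d$ observations has at most $2\sum_{l<r}\binom dl\le2\big(e(1+\frac d{r-1})\big)^{r-1}$ possible sign vectors. By concavity of the logarithm, there are at most $(Cm/(rn))^{(r-1)n_1}$ possible data sets. For each, fix a factorization $Y=FG^\top$ of the output.

If either error is at most $c\delta$, then for some matrix $A$ the directions of the $AF_i$ are within $\delta$ of the $u_i$ on average. For $\dist_1$, this holds because $Y$ has rank $r$. For the Frobenius error, regress each row of $D_1YD_2$ on the $v_j$ and use (S3).

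The direction of a vector $w$ is determined to within $\delta$ by the signs of $Cr^3/\delta$ linear forms $w_k-tw_l$, with $t$ in a grid in $[-1,1]$. For $w=AF_i$, these forms are linear in $A$. So, when $\delta\ge c/n$, they have at most $\exp(Cr^2\log n)\le e^{(r-1)n_1}$ joint sign patterns.

Fix one family of directions $(\phi_i)$ for each pattern. The bound $\mathbb P(|u-\phi|\le t)\le(Ct)^{r-1}$ implies $\E e^{-(r-1)|u-\phi|/\delta}\le(C\delta)^{r-1}$. Hence
\[
\mathbb P\big(\Av_i|u_i-\phi_i|\le2\delta\big)\le(C\delta)^{(r-1)n_1}.
\]
A union bound over data sets and patterns gives a probability of at most $(C\delta m/(rn))^{(r-1)n_1}$. This is at most $e^{-n}$ for $\delta=crn/m$.

(ii) Identify $S$ with angles, and let $\Psi(\varphi)=\varphi+\frac18\sin4\varphi$. This map is increasing and commutes with addition of $\pi/2$. So $Y_{ij}=\cos(\Psi(u_i)-\Psi(v_j))$ has the sign of $x_{ij}$.

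The map $\Psi$ fixes $0,\pi/4,\pi/2$ and moves $\pi/8$. It therefore changes the cross-ratio of these four lines, which every invertible linear map preserves. Take short arcs around the four angles. By continuity, there is $c>0$ such that, for each $A$, all points $u$ of at least one arc satisfy $\big|A\Psi(u)/|A\Psi(u)|-u\big|\ge c$. With probability tending to one, each arc contains a constant fraction of the $u_i$. Hence $\dist_1(X,Y)\ge c$.

\section{Proofs of Lemmas~\ref{l:std} and~\ref{l:band}}\label{a:prob}
Each concentration bound below is taken with failure probability $n^{-20}$. This allows union bounds over the indices and the $O(\log n)$ scales. See \cite{V} for the scalar and matrix Chernoff and Bernstein inequalities.

\emph{Proof of Lemma~\ref{l:std}.}
The entries of $FG^\top$ are $n_1n_2$ quadratic polynomials in $rn$ variables. By Warren's theorem, in the form that allows zero signs \cite{PR}, they have at most $\exp(Crn\log n)$ sign patterns. So \eqref{e:samp} gives (S1), as in \cite{SAJ}.

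For $N\le n$ samples and a class of VC dimension $d$, the empirical and true measures differ uniformly by at most $C\sqrt{(d+\log n)/N}$. Moreover, each is at most twice the other plus $Cd\log n/N$ \cite{BBL}. This gives (S2), since $x_{ij}$ has density at most $C\sqrt r$.

The sum of squares of an orthonormal basis of a rotation-invariant function space is constant and equals its dimension. So matrix Chernoff gives (S3), and the equivalence of the two $L^2$ norms in (S4).

Scalar polynomials $Q$ of degree at most four satisfy $\|Q\|_{L^4(S)}\le C\|Q\|_{L^2(S)}$, by hypercontractivity \cite{MW}. By the Paley--Zygmund inequality, $|Q|\ge\|Q\|_{L^2(S)}/2$ on a set of measure at least $c$. These sets form a class of VC dimension $O(r^4)$, so each also contains a constant fraction of the $u_i$. This proves (S4) for scalar polynomials. For vector values, take the inner product with a standard Gaussian vector and average.

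\emph{Proof of (B1)--(B3).}
Fix $u_i$. Chernoff's inequality gives the first part of (B1). It also shows that the number $D$ of observed band entries in this row is at least $cr\zeta^{-2}\log n$, and that a constant fraction of them have $|x_{ij}|\ge\theta/(2\sqrt r)$. Write
\[
s_{ij}v_j=|x_{ij}|u_i+\sqrt{1-x_{ij}^2}\;w_j .
\]
Given $\Omega$ and $(x_{ij})_j$, the $w_j$ are independent and uniform on the unit sphere of $u_i^\perp$. Bernstein's inequality gives the second part of (B1), and also
\begin{equation}\label{e:diag}
(r-1)\Av_jK_{ij}\ip a{v_j}^2\ge(1-C\lambda)|a|^2\qquad(a\perp u_i).
\end{equation}
The VC bound for half-spaces gives (B3).

The vectors $\sqrt r\,w_j$ are subgaussian. A net argument and a union bound over subsets show that every set $J$ of $k$ of these $D$ columns satisfies
\[
\Big\|\sum_{j\in J}rv_jv_j^\top\Big\|\le C\big(k\log(eD/k)+r+\log n\big)\le CD\big(\sqrt{k/D}+\zeta^2\big).
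\]
Let $Q$ be the left side of (B2), and let $J$ be the set of columns contributing to it. Then $k/D\le CQ/L^2$. So $Q\le C(\sqrt Q/L+\zeta^2)$, which proves (B2).

The remaining estimates use a bound on random kernel matrices. See \cite{KG,FZ} for related bounds.

\begin{lemma}\label{l:ker}
Let $k(u,v)$ take values in the square matrices of some size at most $r$, and let $\mathcal K$ be its integral operator. Suppose that $\|k\|\le b_0$, $\|\E_vkk^\top\|\le v_0$ and $\|\E_uk^\top k\|\le v_0$ everywhere. Put $\Delta=C\sqrt{v_0\eps/r}+Cb_0\eps/r$ and $k_{ij}=k(u_i,v_j)/\sqrt{n_1n_2}$. With probability at least $1-n^{-10}$, the block matrices satisfy
\[
\|[k_{ij}]\|\le\|\mathcal K\|+\Delta,\qquad \big\|\big[(p^{-1}\ind_\Omega(i,j)-1)k_{ij}\big]\big\|\le\Delta .
\]
\end{lemma}
\begin{IEEEproof}
Consider at most $n$ independent positive operators $Z_l$ on a Hilbert space, each of rank at most $n$ and norm at most $L$. Bernstein's inequality with effective rank \cite{Mi}, with variance bound $L\|\sum\E Z_l\|+L^2$, gives
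\begin{equation}\label{e:op}
\Big\|\sum Z_l\Big\|^{1/2}\le\Big\|\sum\E Z_l\Big\|^{1/2}+C\sqrt{L\log n}.
\end{equation}
Let $T_j$ map a vector $b$ to the function $k(\cdot,v_j)b$ in $L^2(S)$. Then $\|T_j\|^2\le v_0$ and $\E T_jT_j^*=\mathcal K\mathcal K^*$. By \eqref{e:op}, $T=n_2^{-1/2}[T_j]_j$ has norm at most $\|\mathcal K\|+\Delta$.

Next let $R_i=n_2^{-1/2}[k(u_i,v_j)]_j$. Given $u_i$, \eqref{e:op} shows that $\|R_i\|^2\le L:=2v_0+Cb_0^2\log n/n_2$. Given $v$, the $R_i$ are independent and $\E R_i^\top R_i=T^*T$. Applying \eqref{e:op} to $n_1^{-1}R_i^\top R_i\ind[\|R_i\|^2\le L]$ proves the first bound, after enlarging $C$.

The second bound is the rectangular matrix Bernstein inequality, given $u$ and $v$. Its variance is controlled by the bounds on $\|R_i\|$ and their analogues for columns.
\end{IEEEproof}

\emph{Eigenvalues of the band.}
Let $\kappa(u,v)=\pi_\theta^{-1}\ind[|\ip uv|\le\theta/\sqrt r]$, and let $\tau$ be $\ip uv$ conditioned on the band. By the Funk--Hecke formula, $\kappa$ acts on harmonics of degree $l$ by $\mu_l=\E P_l(\tau)$, and $\kappa\sgn\ip uv$ acts by $\E[\sgn(\tau)P_l(\tau)]$. Here $P_l$ is the normalized Gegenbauer polynomial. Laplace's formula \cite{AH} states that
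\[
P_l(t)=\E\big(t+\mathrm i\sqrt{1-t^2}\,\omega\big)^l,
\]
where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{r-1}$.

We have $\E\omega^2=1/(r-1)$ and $\E\omega^4=3/(r^2-1)$. Also $P_2(t)=(rt^2-1)/(r-1)$, and $|P_l(t)|\le\E(t^2+\omega^2)^2$ for $l\ge4$. Hence $\mu_0=1$, the odd $\mu_l$ vanish, and
\begin{equation}\label{e:eig}
-\frac1{r-1}\le\mu_2\le0,\qquad |\mu_l|\le\frac{3/4+\theta^2}{r-1}\le\frac4{5(r-1)}\quad(l\ge3).
\end{equation}
This gap between degree two and the higher degrees is where $r\ge3$ is essential.

In the band, the $l$-th absolute moment of $t+\mathrm i\sqrt{1-t^2}\,\omega$ is at most $\Gamma_l=\E e^{-l(1-\omega^2)/3}$. For $l\ge1$, direct integration gives $\Gamma_l\le Cl^{-1/2}$ when $r=3$, and $\Gamma_l\le C/l$ when $r=4$. Moreover, $\Gamma_l$ decreases with $r$.

\emph{Proof of (B4).}
For odd $l$, the inequality $|\cos l\varphi|\le l|\cos\varphi|$ gives $|P_l(t)|\le\min(\Gamma_l,l|t|\Gamma_{l-1})$. This is at most $C|t|$ if $r\ge4$, and at most $C\sqrt{|t|}$ if $r=3$. Even degrees contribute zero to the signed kernel. Apply Lemma~\ref{l:ker} with $b_0,v_0\le C/\theta$, and sum over the coordinates of $a$ and $b$.

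\emph{Proof of (B5).}
For $l\ge1$, we have $|\mu_l|\le\min(1/(r-1),Cl^{-1/2})$. This is at most $\eta/\sqrt r$ unless both $r$ and $l$ are bounded in terms of $\eta$. The exceptional degrees, together with degree zero, form a kernel bounded by $C_\eta$. Apply the first bound of Lemma~\ref{l:ker} to the rest of $\kappa$, and the second bound to $\kappa$ itself.

\emph{Proof of (B7).}
By \eqref{e:eig}, the kernel $\kappa-1+\ip{\Upsilon(u)}{\Upsilon(v)}/(5(r-1))$ has operator norm at most $4/(5(r-1))$. Apply Lemma~\ref{l:ker} with $v_0\le C/\theta$ and $b_0\le C(r+1/\theta)$. By \eqref{e:rank}, $\Delta\le C\zeta/\sqrt r$.

\emph{Proof of (B6).}
First let $a,b$ be vector fields on $S$, where $a$ has no component of degree one. We have
\[
\ip{a(u)}v\ip u{b(v)}=\ip{a(u)u^\top}{v\,b(v)^\top}.
\]
For a harmonic $Q$ of degree $l$, the field $Q(u)u$ has components only in degrees $l\pm1$. The lower component is $\nabla Q/(2l+r-2)$, and it carries a fraction $l/(2l+r-2)$ of the squared norm. So $a(u)u^\top$ has no constant component. Its degree-two component carries a fraction at most $3/(r+4)\le3/7$ of its squared norm. By \eqref{e:eig},
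\[
\big|\E\,\kappa\ip{a(u)}v\ip u{b(v)}\big|\le\frac{\big(\frac37+\frac47\cdot\frac{16}{25}\big)^{1/2}}{r-1}\|a\|_{L^2}\|b\|_{L^2}\le\frac{0.9}{r-1}\|a\|_{L^2}\|b\|_{L^2}.
\]

Let $k=\kappa\,vu^\top$. Its component of degree one in $u$ is $k_1=v(\Sigma_vu)^\top$, where $\Sigma_v=r\E_u\kappa\,uu^\top$ has norm at most $3/2$. We have shown that $k-k_1$ has operator norm at most $0.9/(r-1)$. Apply the first bound of Lemma~\ref{l:ker} to $k-k_1$ and the second to $k$, with $v_0\le C/(r\theta)$ and $b_0\le C/\theta$.

For the families in (B6), the condition $\Av_ia_iu_i^\top=0$ makes the contribution of $k_1$ vanish. Hence
\[
|\Av_\theta\ip{a_i}{v_j}\ip{u_i}{b_j}|\le\frac{0.9+C\zeta}{r-1}\|a\|_2\|b\|_2 .
\]
Expanding the square in (B6), and using \eqref{e:diag} for rows and for columns, completes the proof.

\end{document}
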